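# The minimax variance of Sinkhorn barycenters of point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the entropy regularized (Sinkhorn) barycenter of a population of measures, from $n$ measures each observed through $p$ points. The cost is quadratic, the regularization parameter is $\varepsilon\le1$, and the measures live on a regular grid of mesh $h$ in $[-1,1]^d$, $d\ge2$. Bigot, Cazelles and Papadakis bounded the mean squared error by terms of order $1/n$ and $1/\sqrt p$, and asked for more accurate bounds. We determine the minimax risk up to logarithmic factors, provided that $\sigma=\max(h,\sqrt\varepsilon)$ is at most a small multiple of $\log^{-5/2}(enp/\varepsilon)$. In squared $\ell_1$ norm it is
$$\min\Big\{1,\ \frac1{\varepsilon^2n}+\frac{\max(1,\sigma^{2-d/2})}{\varepsilon\sqrt p}\Big\}.$$
For $d\le4$, the risk in squared Euclidean norm is $(h/\sigma)^d$ times this quantity. In particular, no estimator improves the exponent in $1/\sqrt p$ with constants polynomial in $1/\varepsilon$ and in the grid size. The proof builds three planar measures whose barycenter amplifies a perturbation exponentially. On a fixed grid, in contrast, the second term can be replaced by $\log(en)/p$, uniformly in $\varepsilon$.

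## 1 Introduction

### 1.1 Motivations

Point clouds collected from different subjects are often misaligned. Bigot, Cazelles and Papadakis [4] average such data by binning them on a grid and computing an entropy regularized Wasserstein barycenter. They select the regularization by the Goldenshluger–Lepski method, which requires a bound on the variance of the barycenter. This paper asks how small such a bound can be.

Let $d\ge2$ and $1/h\in\mathbb N$, and let $\Omega=h\mathbb Z^d\cap[-1,1]^d$ be a grid with $N$ points. Write $\Sigma$ for the set of probability vectors on $\Omega$. For $0<\varepsilon\le1$, set
$$W_\varepsilon(r,q)=\min_U\sum_{x,y}U_{xy}\big(|x-y|^2+\varepsilon\log U_{xy}\big),$$
where $U$ ranges over the couplings of $r,q\in\Sigma$. The *Sinkhorn barycenter* of a distribution $\mathbb P$ on $\Sigma$ is
$$r^\varepsilon(\mathbb P)=\arg\min_{r\in\Sigma}\int W_\varepsilon(r,q)\,d\mathbb P(q).$$
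We keep the terminology of [4], so no debiasing term is included.

The measures $q_1,\dots,q_n$ are iid with law $\mathbb P$, and we observe $p$ iid points from each $q_i$, with empirical measure $\hat q_i$. The *empirical barycenter* is $\hat r=r^\varepsilon(\frac1n\sum_i\delta_{\hat q_i})$. As in [4], we call its mean squared error a variance.

Up to logarithms and a small floor on the entries of the measures (Remarks 4.3 and 4.4), the bound of [4] is
$$\mathbb E\|\hat r-r^\varepsilon(\mathbb P)\|_2^2\lesssim N\Big(\frac1{\varepsilon^2n}+\frac1{\varepsilon\sqrt p}\Big).\tag{1.1}$$
The second term looks like an artefact of the proof. The barycenter is a smooth function of positive inputs, and $\mathbb E\|\hat q_i-q_i\|_2^2\le1/p$. One might therefore expect the rate $1/p$, at the price of higher powers of $N$ and $1/\varepsilon$. We show that this is false for every estimator.

### 1.2 Related works

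#### 1.2.1 Statistics of entropic transport and barycenters

The closest upper bound is due to Chizat [9]. For finitely many fixed measures on a compact convex set, he obtains the rate $\varepsilon^{-1-d/2}p^{-1/2}$ in relative entropy. He also raises the question of rates for a population of measures.

Lipschitz stability of entropic potentials [14] and $1/p$ rates for entropic couplings [15] are known with constants exponential in $1/\varepsilon$. Unregularized barycenters are treated under regularity assumptions in [8, 13].

For two measures and $d>4$, Leung, Okada and Wong [12] show that the quadratic entropic cost has minimax rate $\min(p^{-2/d},\varepsilon^{1-d/4}p^{-1/2})$, up to logarithms. They also prove a slow rate for the coupling density in squared Hellinger distance. In their construction, a perturbation of size $t$ moves a mass of order $t$ to almost empty entries of the coupling. This costs $t$ in squared Hellinger distance, but only $t^2$ in squared $\ell_1$ norm. Our losses require a perturbation of size $t$ to move a mass of about $\sqrt{t/\varepsilon}$.

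#### 1.2.2 Barycenters and tomography

Reconstruction from projections is linked to multi-marginal transport in [1], and discrete tomography with three directions is known to be unstable [2]. Three-way transportation problems encode arbitrary linear programs [10]. Finding a sparse barycenter of three planar measures is hard [5]. These results suggested our construction, but they do not concern entropic barycenters or statistical rates.

### 1.3 Contributions

Throughout, $\sigma=\max(h,\sqrt\varepsilon)$ and
$$\mathcal V=\min\Big\{1,\ \frac1{\varepsilon^2n}+\frac{\max(1,\sigma^{2-d/2})}{\varepsilon\sqrt p}\Big\}.$$

#### 1.3.1 The minimax rate

Our main result, Theorem 4.1, is a lower bound for all estimators, valid when $\sigma\le c_0\log^{-5/2}(enp/\varepsilon)$. By Theorem 2.1, the empirical barycenter attains it up to logarithms. The rate is $\mathcal V$ in squared $\ell_1$ norm and, for $d\le4$, $(h/\sigma)^d\mathcal V$ in squared Euclidean norm.

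In this regime and for $d\le4$, the bracket in (1.1), truncated at one, is therefore correct. The factor $N$ should be replaced by $\min\{1,(N\varepsilon^{d/2})^{-1}\}$.

#### 1.3.2 An unstable barycenter

We construct three planar measures with $O(K)$ atoms. For suitably small $\varepsilon$ and $h$, their Sinkhorn barycenter multiplies a small perturbation by about $2^K$ (Theorem 3.2). The effect survives the addition of a small proportion of other measures to the population, which is what allows a lower bound for large $n$.

#### 1.3.3 Fixed grids

Some condition on $h$ is necessary. The barycenter is Lipschitz in its inputs with constant $N^{1+N/2}$, whatever the value of $\varepsilon$ (Theorem 5.1).

### 1.4 Organization of the paper

Section 2 proves the upper bound, Section 3 gives the construction, and Section 4 proves the lower bound. Section 5 treats fixed grids, and Section 6 lists open cases. Two technical lemmas are proved in the appendices. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

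## 2 Variance of the empirical Sinkhorn barycenter

### 2.1 Upper bound

**Theorem 2.1.** *Let $\Lambda=\log(e/\sigma)$ if $d=4$, and $\Lambda=1$ otherwise. For all $n,p,h,\mathbb P$ and $0<\varepsilon\le1$,*
$$\mathbb E\|\hat r-r^\varepsilon(\mathbb P)\|_1^2\le C\Lambda\mathcal V,\qquad \mathbb E\|\hat r-r^\varepsilon(\mathbb P)\|_2^2\le C\Lambda(h/\sigma)^d\mathcal V.$$

We first recall some standard facts; see [9, Section 2]. For $\emptyset\ne Y\subset\Omega$ and $\psi:Y\to\mathbb R$, define
$$\psi^c(x)=-\varepsilon\log\sum_{y\in Y}e^{(\psi(y)-|x-y|^2)/\varepsilon},\qquad G_\psi(x,y)=e^{(\psi^c(x)+\psi(y)-|x-y|^2)/\varepsilon}.$$
Then $G_\psi$ is a Markov kernel with values in $Y$. The function $|x|^2-\psi^c(x)$ is convex on $\mathbb R^d$, and its gradient lies in $2\operatorname{conv}(Y)$. Let $\mathcal F$ be the class of all functions $\psi^c$. Their oscillation on $\Omega$ is at most $4d$.

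For $r\in\Sigma$ with positive entries and $q\in\Sigma$, there is a function $\psi$ on the support of $q$, unique up to a constant, such that $rG_\psi=q$. We write $\phi_{r,q}=\psi^c$. The function
$$T(r,q)=W_\varepsilon(r,q)-\varepsilon\sum r\log r-\varepsilon\sum q\log q$$
is symmetric and continuous, with values in $[0,4d]$. It is convex in $r$, with gradient $\phi_{r,q}$. Consequently,
$$|T(r,q)-T(r,q')|\le\|q-q'\|_{\mathcal F}:=\sup_{\phi\in\mathcal F}|\langle\phi,q-q'\rangle|\le2d\|q-q'\|_1.\tag{2.1}$$

The next lemma is the stability argument of [9], with an added linear term that will be needed in Section 3.

**Lemma 2.2.** *Let $\mathbb Q$ be a finite measure on $\Sigma$, let $\chi\in\mathbb R^\Omega$, and set*
$$F(r)=\int T(r,q)\,d\mathbb Q(q)+\langle\chi,r\rangle+\varepsilon\sum r\log r.$$

*(i) The minimizer $r$ is characterized by $r\propto\exp(-(\chi+\int\phi_{r,q}\,d\mathbb Q)/\varepsilon)$. Moreover, $F(r')-F(r)\ge\varepsilon\,\mathrm{KL}(r'|r)$ for all $r'\in\Sigma$.*

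*(ii) Suppose that $\mathbb Q=\sum_iw_i\delta_{q_i}$. Let $r'$ be the minimizer when each $q_i$ is replaced by $q_i'$. Then*
$$\mathrm{KL}(r'|r)\le\frac2\varepsilon\sum_iw_i\|q_i-q_i'\|_{\mathcal F},\qquad\|r-r'\|_1^2\le\frac{8d}\varepsilon\sum_iw_i\|q_i-q_i'\|_1.$$

*(iii) For arbitrary functions $\psi_i$, the bounds in (ii) hold with $r'\propto\exp(-(\chi+\sum_iw_i\psi_i^c)/\varepsilon)$ and $q_i'=r'G_{\psi_i}$.*

*Proof.* The first two terms of $F$ are convex and Lipschitz. The entropy has infinite slope at the boundary, so the minimizer is positive. The first order condition gives (i), because KL is the Bregman divergence of the entropy.

If $F'$ is the modified functional, then $F(r')-F(r)\le(F-F')(r')-(F-F')(r)$. Now (ii) follows from (i), (2.1) and Pinsker's inequality.

In (iii) we have $\psi_i^c=\phi_{r',q_i'}$, so $r'$ minimizes $F'$ by (i). ∎

**Lemma 2.3.** *If $\hat q$ is the empirical measure of $p$ iid points with law $q\in\Sigma$, then*
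$$\mathbb E\|\hat q-q\|_{\mathcal F}\le C\Lambda\max(1,\sigma^{2-d/2})\,p^{-1/2}.$$

For $d>4$ and $h\le\sqrt\varepsilon$, this is the order found in [12] for the entropic cost, and we claim no novelty for it. Appendix A proves the uniform version stated here.

### 2.2 Proof of Theorem 2.1

Let $r=r^\varepsilon(\mathbb P)$. Let $r_n$ be the barycenter of $q_1,\dots,q_n$, and $F_n$ the corresponding functional. Normalize the potentials by $\langle\phi_{r,q},r\rangle=0$, so that $|\phi_{r,q}|\le4d$ on $\Omega$. Put $\Delta=\int\phi_{r,q}\,d\mathbb P-\frac1n\sum_i\phi_{r,q_i}$. Convexity and Lemma 2.2(i) give
$$0\ge F_n(r_n)-F_n(r)\ge\varepsilon\,\mathrm{KL}(r_n|r)-\langle\Delta,r_n\rangle.$$
The variational formula for relative entropy gives
$$\tfrac2\varepsilon\langle\Delta,r_n\rangle\le\mathrm{KL}(r_n|r)+\log\langle e^{2\Delta/\varepsilon},r\rangle.$$
Combining these inequalities with Jensen's inequality and Hoeffding's lemma, we obtain
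$$\mathbb E\,\mathrm{KL}(r_n|r)\le\log\langle\mathbb Ee^{2\Delta/\varepsilon},r\rangle\le\frac{32d^2}{\varepsilon^2n}.\tag{2.2}$$
Lemmas 2.2(ii) and 2.3 bound $\mathbb E\,\mathrm{KL}(\hat r|r_n)$. The squared Hellinger distance is at most $\min(2,\mathrm{KL})$, so $H^2=\sum_x(\sqrt{\hat r(x)}-\sqrt{r(x)})^2$ satisfies $\mathbb EH^2\le C\Lambda\mathcal V$. Moreover,
$$\|\hat r-r\|_1^2\le4H^2,\qquad\|\hat r-r\|_2^2\le4\max(\|\hat r\|_\infty,\|r\|_\infty)H^2.$$

It remains to show that every barycenter satisfies $\|r\|_\infty\le C(h/\sigma)^d$. We may assume that $h\le\sqrt\varepsilon$. Write $r\propto e^{-\Phi/\varepsilon}$ as in Lemma 2.2(i). The function $|\cdot|^2-\Phi$ is convex, and its gradient at $x$ equals $2\bar y$ for some $\bar y\in[-1,1]^d$. Hence $r(x')\ge r(x)e^{-|x'-\bar y|^2/\varepsilon}$. Summing over $x'\in\Omega$ gives $1\ge c\,r(x)(\sqrt\varepsilon/h)^d$. ∎

## 3 Three measures with an unstable barycenter

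### 3.1 Construction and amplification property

We start from a tomography problem in which three projections determine a measure, but with an exponentially large condition number.

**Lemma 3.1.** *Let $K\ge1$ and $A_3=\{0,\dots,3K+2\}$. There are sets of integers $A_1,A_2\subset[-25K^2,25K^2]$ such that*
$$Z=\{a\in A_1\times A_2\times A_3:\ a_1+a_2=a_3\}$$
*has $12K+4$ elements, projects onto each $A_i$, and has the following properties.*

*(a) There is $v:Z\to\mathbb R$ with $\|v\|_\infty\le2^{K+1}$ whose three marginals are $0$, $0$ and $\delta_0-2\delta_1+\delta_2$. Two points $a^\pm\in Z$ satisfy $a^\pm_3=3K+2$ and $v(a^\pm)=\pm2^K$.*

*(b) Every $f:Z\to\mathbb R$ can be written as $f(a)=\sum_i\xi_i(a_i)$ with $\|\xi_i\|_\infty\le C2^K\|f\|_\infty$.*

*Proof.* Let $(\lambda_0,\dots,\lambda_{3K-1})$ repeat the pattern $2,2,1$, and put $\lambda_{3K}=1$ and $E=3K+5$. For $0\le k\le3K$, consider the square
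$$\{Ek,\ Ek+\lambda_k\}\times\{k-Ek,\ k-Ek+\lambda_k\}.$$
Distinct squares have distinct rows and columns. Let $A_1$ and $A_2$ be the sets of their first and second coordinates.

A first coordinate from square $k$ and a second coordinate from square $l$ have their sum in $E(k-l)+[0,3K+4]$. This interval misses $A_3$ when $k\ne l$. Within square $k$ the sums are $k$, $k+\lambda_k$ and $k+2\lambda_k$. They belong to $A_3$ and cover it as $k$ varies. Thus $Z$ is identified with the union of the squares.

Let $S_k$ equal $1$ at the two corners of square $k$ with sums $k$ and $k+2\lambda_k$, equal $-1$ at its other corners, and vanish elsewhere. Its first two marginals vanish, and the third has generating function $t^k(1-t^{\lambda_k})^2$. Define
$$v=\sum_{j=0}^{K-1}2^j(S_{3j}-2S_{3j+1}+3S_{3j+2})+2^KS_{3K}.$$
Since $(1+t)^2(1-2t)+3t^2=1-2t^3$, the generating function of the third marginal of $v$ telescopes to $(1-t)^2$. Take for $a^+$ and $a^-$ the corners with sum $3K+2$ of the squares $3K$ and $3K-2$. This proves (a).

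For (b), assume that $\|f\|_\infty\le1$ and put $f_k=\langle f,S_k\rangle$. Solve the triangular system
$$u_k=f_k\ \text{ if }\lambda_k=1,\qquad u_k+2u_{k+1}+u_{k+2}=f_k\ \text{ if }\lambda_k=2.$$
We have $u_{3j}-2u_{3j+3}=f_{3j}-2f_{3j+1}+3f_{3j+2}$, and it follows that $|u_k|\le C2^{K-k/3}$. The function $\xi_3(k)=\sum_{l=k}^{3K}(l-k+1)u_l$ has second differences $u_k$ and is bounded by $C2^K$. By construction, $f(a)-\xi_3(a_3)$ is orthogonal to every $S_k$. On each square it is therefore the sum of a function of $a_1$ and a function of $a_2$, both bounded by $C2^K$. ∎

We now embed this configuration in the grid. Identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^d$, and set
$$b_1=(1,2),\quad b_2=(1,-2),\quad b_3=(2,0),\qquad w=(\tfrac27,\tfrac27,\tfrac37),\qquad\kappa=\tfrac7{16}.$$
The linear forms $\pi_i(x)=\langle b_i,x\rangle$ satisfy
$$\pi_1+\pi_2=\pi_3,\qquad\kappa\sum_iw_i\pi_i(x)^2=x_1^2+x_2^2.\tag{3.1}$$

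Fix a number $L\ge\log(e/\varepsilon)$, an integer $1\le K\le2L$ and a length $s\in16h\mathbb N$. Put $\ell=101L^2s$. Let $o\in\Omega$ be the center of a ball of radius $\ell$ contained in $[-1,1]^d$. For $k\in A_i$ and $a\in Z$, define the grid points
$$y_i(k)=o+\kappa sk\,b_i,\qquad z_a=o+s\Big(\frac{a_1+a_2}2,\frac{a_1-a_2}4\Big).$$
They lie within distance $100L^2s$ of $o$, and $\pi_i(z_a-o)=sa_i$.

Let $\mu_t=(1+tv)/|Z|$, a signed measure on $Z$ of total mass one. Denote by $Q_1,Q_2,Q_3^t$ its images under the three maps $a\mapsto y_i(a_i)$. The first two do not depend on $t$, while
$$Q_3^t=Q_3^0+\frac t{|Z|}\big(\delta_{y_3(0)}-2\delta_{y_3(1)}+\delta_{y_3(2)}\big).\tag{3.2}$$
For $|t|\le1/4$, this is a probability measure with support $y_3(A_3)$. For a finitely supported probability measure $\nu$ on $[-1/4,1/4]$, set
$$\mathbb P_\nu=w_1\delta_{Q_1}+w_2\delta_{Q_2}+w_3\int\delta_{Q_3^t}\,d\nu(t).$$
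Finally, let $B=\{u\in h\mathbb Z^d:|u|<s/10\}$.

**Theorem 3.2.** *There are constants $c_1,C_1>0$, depending only on $d$, with the following property. Assume that*
$$s^2\ge C_1\varepsilon L,\qquad0\le2^{K+2}\theta\le1,\qquad4^K\theta\le c_1s^2/\varepsilon,\tag{3.3}$$
*and that $\nu(\{\theta\})\ge1-c_1L^{-2}$. Then there are probability vectors $(\gamma_k)_{k\in A_3}$ on $B$ such that*
$$\Big\|r^\varepsilon(\mathbb P_\nu)-\sum_{a\in Z}\mu_\theta(a)\,\gamma_{a_3}(\cdot-z_a)\Big\|_1\le e^{-2L}.$$
*If $\nu=\delta_\theta$, one can take $\gamma_k(u)\propto e^{-|u|^2/\varepsilon}$.*

Thus a perturbation of relative size $\theta$ changes the masses near $z_{a^\pm}$ by the relative amount $2^K\theta$. The last condition in (3.3) allows $(2^K\theta)^2$ to be of order $s^2\theta/\varepsilon$. The squared error is then linear in $\theta$, which is the source of the rate $1/\sqrt p$.

### 3.2 Proof of Theorem 3.2

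Translate the coordinates so that $o=0$. We first choose $c_1$ small and then $C_1$ large. The symbol $\zeta$ denotes any quantity bounded in absolute value by $\exp(CL-cs^2/\varepsilon)$. Such bounds are preserved by square roots and by multiplication by $e^{CL}$, in particular by fixed powers of $1/\varepsilon$. For large $C_1$, each of them is at most $e^{-2L}$.

Given $\xi:A_i\to\mathbb R$, put $\psi(y_i(k))=\xi(k)+|y_i(k)|^2-\kappa s^2k^2$. Expanding the squares gives
$$\psi^c(x)=|x|^2-\kappa\pi_i(x)^2+g_\xi(\pi_i(x)),\qquad g_\xi(\tau)=-\varepsilon\log\sum_{k\in A_i}e^{(\xi(k)-\kappa(\tau-sk)^2)/\varepsilon}.\tag{3.4}$$
We also write $D_i(\tau)=\kappa\operatorname{dist}(\tau,sA_i)^2$.

**Step 1: the rare measures act as a linear term.** Let $r=r^\varepsilon(\mathbb P_\nu)$, and let $\nu'$ be the restriction of $\nu$ to $\{t\ne\theta\}$. Define
$$\chi=w_3\int\phi_{r,Q_3^t}\,d\nu'(t),\qquad w'=(w_1,\ w_2,\ w_3\nu(\{\theta\})).$$
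By Lemma 2.2(i), $r$ minimizes the functional with linear term $\chi$, inputs $Q_1,Q_2,Q_3^\theta$ and weights $w'$.

Each $\phi_{r,Q_3^t}$ has the form (3.4) with $i=3$ and some function $g_t$. Put $V=w_3\int(g_t-D_3)\,d\nu'(t)$, with the additive constants chosen so that $V(0)=0$. Both $g_t'(\tau)$ and, almost everywhere, $D_3'(\tau)$ belong to $2\kappa(\tau-s[0,3K+2])$. Hence $V$ is $5c_1L^{-2}Ks$-Lipschitz. Since $|\tau|\le5Ks+\operatorname{dist}(\tau,sA_3)$ and $K\le2L$, we obtain
$$|V(\tau)|\le Cc_1\big(s^2+D_3(\tau)\big).\tag{3.5}$$

**Step 2: choice of potentials.** For $k\in A_3$ and $u\in B$, set
$$\gamma_k(u)=\Gamma_k^{-1}e^{-(|u|^2+V(sk+\pi_3(u)))/\varepsilon},\qquad\Gamma=\sum_{u\in B}e^{-|u|^2/\varepsilon},$$
where $\Gamma_k$ normalizes $\gamma_k$. By (3.5), $\varepsilon|\log(\Gamma_k/\Gamma)|\le Cc_1s^2$. Choose functions $\xi_i$ such that, for all $a\in Z$,
$$\sum_iw_i'\xi_i(a_i)=\varepsilon\log(1+\theta v(a))-\varepsilon\log(\Gamma_{a_3}/\Gamma).\tag{3.6}$$
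We decompose the first term on the right by Lemma 3.1(b). The second depends only on $a_3$, so it is absorbed directly into $\xi_3$ and is not multiplied by $2^K$. As $|\theta v|\le1/2$, we get
$$\|\xi_i\|_\infty\le C\varepsilon4^K\theta+Cc_1s^2\le Cc_1s^2.$$

Let $\psi_i$ correspond to $\xi_i$, and put $\Phi=\chi+\sum_iw_i'\psi_i^c$. By (3.1) and (3.4),
$$\Phi(x)=D(x)+\sum_iw_i'(g_{\xi_i}-D_i)(\pi_i(x))+V(\pi_3(x)),$$
where $D(x)=\sum_{j\ge3}x_j^2+\sum_iw_iD_i(\pi_i(x))$.

**Step 3: away from the points $z_a$.** Suppose that $x\in\Omega$ lies in none of the sets $z_a+B$. Let $sa_i$ be a point of $sA_i$ nearest to $\pi_i(x)$. If $a_1+a_2=a_3$, then $D(x)=|x-z_a|^2\ge s^2/100$. Otherwise, the relation $\pi_1+\pi_2=\pi_3$ forces $|\pi_i(x)-sa_i|\ge s/3$ for some $i$, so $D(x)\ge s^2/72$.

We also have $g_{\xi_i}-D_i\ge-\|\xi_i\|_\infty-\varepsilon\log|A_i|$. For small $c_1$, this and (3.5) give $\Phi(x)\ge s^2/200-C\varepsilon L$. Since $N/\Gamma\le C\sigma^{-d}\le e^{CL}$, the sum of $e^{-\Phi/\varepsilon}$ over all these points is $\zeta\Gamma$.

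**Step 4: near the points $z_a$.** Let $x=z_a+u$ with $u\in B$. Then $|\pi_i(u)|\le s/4$; in particular, the sets $z_a+B$ are disjoint. In the sum defining $g_{\xi_i}(\pi_i(x))$, the term $k=a_i$ exceeds every other term by a factor of at least $\exp((\kappa/2-Cc_1)s^2/\varepsilon)$. Therefore
$$(g_{\xi_i}-D_i)(\pi_i(x))=-\xi_i(a_i)+\varepsilon\zeta,\qquad G_{\psi_i}(x,y_i(a_i))=1-\zeta.$$
Since $D(x)=|u|^2$, equation (3.6) yields
$$e^{-\Phi(x)/\varepsilon}=(1+\zeta)\,\Gamma\,(1+\theta v(a))\,\gamma_{a_3}(u).$$

By Steps 3 and 4, the probability vector $r'\propto e^{-\Phi/\varepsilon}$ is within $\zeta$ of the announced mixture in $\ell_1$ norm. The three measures $r'G_{\psi_i}$ are within $\zeta$ of $Q_1,Q_2,Q_3^\theta$. Step 1 and Lemma 2.2(iii) give $\|r-r'\|_1=\zeta$. Finally, $V=0$ when $\nu=\delta_\theta$. ∎

## 4 Minimax lower bounds

### 4.1 Main result

For $k=1,2$, let
$$\mathcal M_k=\inf_{\tilde r}\sup_{\mathbb P}\mathbb E\|\tilde r-r^\varepsilon(\mathbb P)\|_k^2,$$
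where the infimum runs over all estimators based on the $n$ point clouds. From now on, $L=\log(enp/\varepsilon)$.

**Theorem 4.1.** *Let $d\ge2$. There are constants $c_0,c>0$, depending only on $d$, such that $\sigma\le c_0L^{-5/2}$ implies*
$$\mathcal M_1\ge c\,L^{-\max(9,\,4+5d/4)}\,\mathcal V.$$
*If moreover $d\le4$, then $\mathcal M_2\ge c\,L^{-9}(h/\sigma)^d\,\mathcal V$.*

The hypothesis holds for large $np$ whenever $h$ and $\varepsilon$ decay like positive powers of $1/(np)$. It allows arbitrarily fine grids.

**Corollary 4.2.** *Let $d\ge2$, $\alpha>1/2$ and $A>0$. No estimator has Euclidean variance at most $A(N/\varepsilon)^A(n^{-1}+p^{-\alpha})$ for all $\mathbb P,n,p,h,\varepsilon$.*

*Proof.* Take $n=p\to\infty$, $1/h=\lceil\log^3p\rceil$ and $\varepsilon=h^2$. Theorem 4.1 applies and gives $\mathcal M_2\ge\mathcal M_1/N\ge p^{-1/2}(\log p)^{-C}$. The proposed bound is $p^{-\min(1,\alpha)+o(1)}$. ∎

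**Remark 4.3.** In [4], inputs and barycenters have entries at least $\rho<1/N$, and empirical measures are transformed by $S_\rho q=(1-\rho N)q+\rho\mathbf 1$. Theorems 2.1 and 4.1 hold in that model up to an additive error $C\rho N/\varepsilon$.

Indeed, convexity gives $F(S_\rho r)-F(r)\le4d\rho N$ for the barycenter functional. By Lemma 2.2(i), the constraint therefore moves a barycenter by at most $C\rho N/\varepsilon$ in squared $\ell_1$ norm. By Lemma 2.2(ii), so does applying $S_\rho$ to finitely many inputs. The laws used below are finitely supported, and a sample from $S_\rho q$ can be simulated from a sample from $q$. In particular, Corollary 4.2 persists when $\rho\le1/p$.

**Remark 4.4.** In writing (1.1), we place the infimum over $k$ in the constant $L_{\rho,\varepsilon}$ of [4] outside the sum over $m$. This is what the proof there gives, since only one coordinate of a potential can be normalized. Inside the sum, the infimum would vanish at $k=m$. The resulting bound would not depend on $\varepsilon$, and would contradict (4.1) below for a fixed small $h$, $\varepsilon=n^{-1/2}$ and $p=1/\rho=n\to\infty$.

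### 4.2 Proof of Theorem 4.1: the term in $n$

We use Le Cam's two-point lemma and Assouad's lemma in their total variation forms [16, Chapter 2]. Put $B_0=\{u\in h\mathbb Z^d:|u|\le\sqrt\varepsilon\}$. Then $|B_0|\asymp(\sigma/h)^d$, and $\sum_{x\in h\mathbb Z^d}e^{-|x-z|^2/\varepsilon}\le C|B_0|$ for all $z\in\mathbb R^d$.

Choose $s\in h\mathbb N\cap[1/8,1/4]$, and set $y_0=s(0,2)$ and $y_\pm=s(4,\pm1)$. Let $\mathbb P_t$ give the measures $\frac12(\delta_{y_i}+\delta_{-y_i})$ the weights $w_0(t)=1/2$ and $w_\pm(t)=(1\pm t)/4$. Its barycenter is
$$r_t(x)\propto e^{-|x|^2/\varepsilon}\prod_i\cosh(2\langle x,y_i\rangle/\varepsilon)^{w_i(t)}.$$
This follows from Lemma 2.2(iii) with constant $\psi_i$, because $r_t$ is even.

At $t=0$, the right side is within a factor two of $\max_ze^{(|z|^2-|x-z|^2)/\varepsilon}$, where $z$ ranges over $\pm\frac12y_0\pm\frac14y_+\pm\frac14y_-$. Among these points, $z^*=s(2,1)$ has maximal norm. Hence $r_0(z^*+B_0)\ge c$. For $0\le t\le\varepsilon$, the formula also gives $r_{-t}\ge c\,r_0$.

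The vectors $r_t$ and $r_{-t}$ have the same normalizing constant, by the reflection $x_2\mapsto-x_2$. On $z^*+B_0$ we have $\langle x,y_\pm\rangle=(8\pm1)s^2+O(\sqrt\varepsilon)$, so
$$\frac{r_t(x)}{r_{-t}(x)}=\left(\frac{\cosh(2\langle x,y_+\rangle/\varepsilon)}{\cosh(2\langle x,y_-\rangle/\varepsilon)}\right)^{t/2}\ge1+\frac{ct}\varepsilon.$$
Thus $(r_t-r_{-t})(z^*+B_0)\ge ct/\varepsilon$. On the other hand, $\mathrm{KL}(\mathbb P_t^{\otimes n}|\mathbb P_{-t}^{\otimes n})\le Cnt^2$. Take $t=c\min(\varepsilon,n^{-1/2})$. Le Cam's lemma and the Cauchy–Schwarz inequality give
$$\mathcal M_1\ge c\min\Big(1,\frac1{\varepsilon^2n}\Big),\qquad\mathcal M_2\ge c\,(h/\sigma)^d\min\Big(1,\frac1{\varepsilon^2n}\Big).\tag{4.1}$$

### 4.3 Proof of Theorem 4.1: the term in $p$

If all subjects of the third type had the same measure $Q_3^\theta$, their observations could be pooled to estimate $\theta$. We prevent this by moment matching, a method going back to [11, 7].

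**Lemma 4.5.** *Let $m\ge1$ be an integer, $0<\eta\le1/2$, $R>0$ and $\theta=\eta R/m$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[-R,R]$, with the same first $m$ moments, such that $\nu_0(\{0\})\ge1-\eta$ and $\nu_1(\{\theta\})\ge1-\eta$.*

*Proof.* Equip the polynomials of degree at most $m$ with the supremum norm on $[-R,R]$. Bernstein's inequality gives $|f'|\le2m\|f\|/R$ on $[0,R/2]$. The functional $f\mapsto f(\theta)-f(0)$ therefore has norm at most $2\eta$.

The dual unit ball is the convex hull of the signed point evaluations. So the functional is represented by a finitely supported signed measure $\tau_+-\tau_-$ of total variation at most $2\eta$. Testing on constants shows that $\tau_+$ and $\tau_-$ have equal mass, at most $\eta$. Normalize $\delta_0+\tau_+$ and $\delta_\theta+\tau_-$. ∎

For $d>4$ we use many copies of the construction. The following lemma is proved in Appendix B.

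**Lemma 4.6.** *Let $\ell^2\ge C_1\varepsilon L$, with $C_1$ large enough. Consider $M$ balls of radius $\ell$ in $[-1,1]^d$, with centers $o_j\in\Omega$ at mutual distance at least $11\ell$. Let $q^{(1)},\dots,q^{(M)}$ be independent random elements of $\Sigma$, carried by the respective balls, with finitely supported laws $\mathbb P_j$. If $\mathbb P$ is the law of $\frac1M\sum_jq^{(j)}$, then*
$$\Big\|r^\varepsilon(\mathbb P)-\frac1M\sum_jr^\varepsilon(\mathbb P_j)\Big\|_1\le e^{-2L}.$$

**Step 1: the hypotheses.** By decreasing $c_0$, we may assume that $L$ is large. Suppose that $s\in16h\mathbb N$ satisfies $s^2\ge C_1\varepsilon L$, and that $M$ balls of radius $\ell=101L^2s$ are placed as in Lemma 4.6. Suppose also that
$$ce^{-L}\le R\le\tfrac14\min(1,\sqrt{M/p}).$$
We choose $s,M,R$ in Step 4. Apply Lemma 4.5 with $m=\lceil L\rceil$ and $\eta=c_1L^{-2}$, so that $\theta\asymp R/L^3$.

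Let $K$ be the largest integer satisfying (3.3). Since $4^{-L}\le\theta\le c_1L^{-3}$, we have $1\le K\le2L$. Put $\Delta=2^K\theta/|Z|$. The maximality of $K$ gives
$$\Delta^2\ge cL^{-2}\min(1,\ s^2\theta/\varepsilon).\tag{4.2}$$
Also $\Delta\ge cL^{-4}e^{-L}$, so errors of order $e^{-2L}$ are negligible compared with $\Delta$.

For $\omega\in\{0,1\}^M$, let $\mathbb P^\omega$ be the law of $\frac1M\sum_jq^{(j)}$. Here the $q^{(j)}$ are independent, and $q^{(j)}$ has the law $\mathbb P_{\nu_{\omega_j}}$ of Section 3, centered at $o_j$.

**Step 2: neighboring hypotheses are hard to distinguish.** Suppose that $\omega$ and $\omega'$ differ only at $j$. Consider one subject, and condition on its components other than $q^{(j)}$. Up to sign, the difference between the two laws of its point cloud is
$$w_3\int(q+tg)^{\otimes p}\,d(\nu_1-\nu_0)(t).$$
Here $q$ is the measure of the subject when $q^{(j)}=Q_3^0$, and $g$ is the perturbation in (3.2) at $t=1$, divided by $M$. Thus $\sum g=0$ and $\beta:=\sum g^2/q\le6/(M|Z|)\le1/M$.

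By the Cauchy–Schwarz inequality in $L^2(q^{\otimes p})$, the squared $\ell_1$ norm of this difference is at most
$$\sum_{k=0}^p\binom pk\beta^k\Big(\int t^k\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{k>m}(p\beta R^2)^k\le16^{-m}.$$
The total variation distance between the laws of all the data is therefore at most $n4^{-m}/2\le1/2$.

**Step 3: their barycenters are separated.** Let $E_j$ be the set $z_{a^+}+B$ in the $j$th copy. Theorem 3.2, applied with $0$ or $\theta$, and Lemma 4.6 give
$$\sum_j\Big|r^\varepsilon(\mathbb P^\omega)(E_j)-\frac{|Z|^{-1}+\omega_j\Delta}M\Big|\le2e^{-2L}.$$
Given an estimator $\tilde r$, define $\tilde\omega_j$ by rounding $\tilde r(E_j)$ to the nearer of the two values in this formula. Then
$$\|\tilde r-r^\varepsilon(\mathbb P^\omega)\|_1\ge\frac\Delta{2M}\#\{j:\tilde\omega_j\ne\omega_j\}-2e^{-2L}.$$
By Step 2 and Assouad's lemma, the expected number of errors is at least $M/4$ for some $\omega$. Hence $\mathcal M_1\ge c\Delta^2$.

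**Step 4: choice of scales.** First take $M=1$ and $o_1=0$, and let $s$ be the largest multiple of $16h$ with $\ell\le1$. The assumption $\sigma\le c_0L^{-5/2}$ ensures that $s\asymp L^{-2}$ and $s^2\ge C_1\varepsilon L$. Take $R=c_2\min(\varepsilon,p^{-1/2})$, with $c_2\le1/4$ fixed in Step 5. By (4.2),
$$\Delta^2\ge cL^{-9}\min\Big(1,\frac1{\varepsilon\sqrt p}\Big).\tag{4.3}$$

For $d>4$, take instead the smallest multiple $s$ of $16h$ with $s\ge\sigma\sqrt{C_1L}$. Then $\ell\asymp\sigma L^{5/2}$ and $\ell\le1/2$, so we can place $M\ge c\ell^{-d}$ copies. Take $R=\frac14\min(1,\sqrt{M/p})$. Since $\sigma^2\ge\varepsilon$, (4.2) gives
$$\Delta^2\ge cL^{-4-5d/4}\min\Big(1,\frac{\sigma^{2-d/2}}{\varepsilon\sqrt p}\Big).$$
Together with (4.1), these bounds prove the statement on $\mathcal M_1$.

**Step 5: the Euclidean loss.** Return to the choice with $M=1$. Write $r^{(\omega)}=r^\varepsilon(\mathbb P_{\nu_\omega})$ and $r^*=r^\varepsilon(\mathbb P_{\delta_0})$. The last assertion of Theorem 3.2 gives $r^*(z_{a^+}+B_0)\ge c/|Z|$, with $c$ independent of $c_2$. Since $\int|t|\,d\nu_1\le2\eta R$, Lemma 2.2(ii) gives
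$$\|r^{(1)}-r^*\|_1^2\le C\eta R/\varepsilon\le Cc_2|Z|^{-2}.$$
For small $c_2$, it follows that $r^{(1)}(z_{a^+}+B_0)\ge c/|Z|$. As $\mu_\theta\le2/|Z|$, the vector $\gamma_{3K+2}$ associated with $r^{(1)}$ gives mass at least $c$ to $B_0$.

Let $f$ be the indicator of $z_{a^+}+B_0$ minus that of $z_{a^-}+B_0$. Because $a_3^+=a_3^-$, Theorem 3.2 gives
$$|\langle f,r^{(0)}\rangle|\le e^{-2L},\qquad\langle f,r^{(1)}\rangle\ge2\Delta\,\gamma_{3K+2}(B_0)-e^{-2L}.$$
Hence $\|r^{(1)}-r^{(0)}\|_2^2\ge c\Delta^2/|B_0|$. Le Cam's lemma, Step 2, (4.3) and (4.1) prove the statement on $\mathcal M_2$. ∎

## 5 The parametric rate on a fixed grid

**Theorem 5.1.** *Let $r$ and $r'$ be the Sinkhorn barycenters of two finite families $(q_i)$ and $(q_i')$ with the same weights. For every $\varepsilon>0$,*
$$\|r-r'\|_1\le N^{1+N/2}\max_i\|q_i-q_i'\|_1.$$
*Consequently, for every $\mathbb P$,*
$$\mathbb E\|\hat r-r^\varepsilon(\mathbb P)\|_1^2\le\frac C{\varepsilon^2n}+\frac{CN^{N+2}(N+\log n)}p.$$

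For example, take $n=p$, $\varepsilon=p^{-1/4}$ and $h\ge(\log p)^{-1/(d+1)}$. This bound is then $O(p^{-1/2})$, whereas $\mathcal V\ge p^{-1/4}$. The logarithmic condition on $h$ in Theorem 4.1 is thus necessary, up to the value of its exponent.

*Proof.* By Lemma 2.2(ii) and approximation, we may assume that all inputs are positive. On positive pairs, $W_\varepsilon$ is smooth and its gradient is the pair of dual variables. Differentiating the marginal constraints shows that its Hessian in the direction $(\dot r,\dot q)$ is $\varepsilon\,b^\top\mathcal L^+b$. Here $b=(\dot r,-\dot q)$, and $\mathcal L$ is the Laplacian of the complete bipartite graph whose conductances are the entries of the optimal coupling.

Since $\sum b=0$, we have $b^\top\mathcal L^+b=-\frac12\sum_{u,u'}b_ub_{u'}R_{\rm eff}(u,u')$, where $R_{\rm eff}$ is the effective resistance. By Kirchhoff's formula, $R_{\rm eff}(u,u')$ is the total weight of the two-component spanning forests separating $u$ from $u'$, divided by the total weight of the spanning trees. The Hessian is therefore a nonnegative combination of the squares
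$$(\dot r(S)-\dot q(S'))^2,\qquad S,S'\subset\Omega.$$

Move each input linearly from $q_i$ to $q_i'$. By the implicit function theorem, the velocity $\dot r$ of the barycenter is the unique zero-sum minimizer of the weighted sum of these Hessians. Replacing $(S,S')$ by their complements when necessary, we may assume that no $S$ contains a chosen point of $\Omega$. The other $N-1$ coordinates of $\dot r$ then solve a weighted least squares problem. Its matrix has entries in $\{0,1\}$ and full column rank, and its right side is bounded by $\frac12\max_i\|q_i-q_i'\|_1$.

Whatever the weights, such a solution is a convex combination of the solutions of the nonsingular square subsystems [3]. Their determinants are nonzero integers. Cramer's rule and Hadamard's inequality thus bound each of the $N-1$ coordinates by $\frac12N^{N/2}\max_i\|q_i-q_i'\|_1$. Using $\sum\dot r=0$ and integrating along the path gives the first claim.

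Finally, $\mathbb E(\|\hat q_i-q_i\|_1\mid q_i)\le\sqrt{N/p}$. The bounded differences inequality then gives $\mathbb E\max_i\|\hat q_i-q_i\|_1^2\le C(N+\log n)/p$. We conclude with (2.2) and Pinsker's inequality. ∎

## 6 Conclusion and perspectives

Under the hypothesis of Theorem 4.1, the empirical Sinkhorn barycenter is minimax up to logarithms. This holds in $\ell_1$ norm for every $d\ge2$, and in Euclidean norm for $2\le d\le4$. A substantially smaller variance bound for the Goldenshluger–Lepski method must therefore depend on the data or on further assumptions about the population.

We have not determined the rate for $d=1$, the Euclidean rate for $d>4$, or the exact logarithmic factors. Our examples are concentrated on lines, so they do not exclude faster rates for inputs with densities bounded above and below.

## A Complexity of entropic potentials – Proof of Lemma 2.3

The fixed function $|y|^2$ contributes at most $Cp^{-1/2}$, and constants contribute nothing. It thus suffices to consider the functions
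$$u=\varepsilon\log f,\qquad f(y)=\sum_{x\in\Omega}b_xe^{2\langle x,y\rangle/\varepsilon},\quad b\in\Sigma.$$
On $[-1,1]^d$ they are convex, uniformly bounded and uniformly Lipschitz. By Bronshtein's theorem [6], their metric entropy in supremum norm at scale $t$ is at most $Ct^{-d/2}$. Choose a $\sigma^2$-net $\mathcal N$ in this class with $\log|\mathcal N|\le C\sigma^{-d}$. Dudley's inequality gives
$$\mathbb E\max_{u\in\mathcal N}|\langle u,\hat q-q\rangle|\le\frac C{\sqrt p}\int_0^C\max(t,\sigma^2)^{-d/4}\,dt\le\frac{C\Lambda\max(1,\sigma^{2-d/2})}{\sqrt p}.$$
If $h\ge\sqrt\varepsilon$, the remainder is at most $h^2\,\mathbb E\|\hat q-q\|_1\le Ch^{2-d/2}p^{-1/2}$, and the proof is complete.

Assume now that $\sigma=\sqrt\varepsilon$. Fix $\varepsilon\log f_0\in\mathcal N$, and let $\mathcal G$ be the compact set of ratios $g=f/f_0$ with $e^{-1}\le g\le e$ on $\Omega$. Partition $\Omega$ by cubes of side $\sqrt\varepsilon$. For cells $I,J$, let $f_I$ be the part of the sum $f$ indexed by $x\in I$, and put
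$$g_{IJ}=\mathbf 1_Jf_I/f_0,\qquad m_{IJ}=\max_{g\in\mathcal G}\|g_{IJ}\|_\infty\le e.$$

**Step 1: $\sum_{I,J}m_{IJ}\le C\varepsilon^{-d/2}$.** For each pair with $m_{IJ}>0$, choose $f$ and $y\in J$ attaining the maximum. Jensen's inequality provides $\bar x\in\operatorname{conv}(I)$ such that, for all $y'\in\Omega$,
$$ef_0(y')\ge f_I(y')\ge m_{IJ}f_0(y)\,e^{2\langle\bar x,y'-y\rangle/\varepsilon}.$$
Consider two pairs of cells whose values $m_{IJ}$ are at least $e^{-k}$, where $k\ge0$. Multiplying their two inequalities gives
$$\langle\bar x-\bar x',y-y'\rangle\ge-(k+1)\varepsilon.$$
Group these pairs according to the cube of side $\sqrt\varepsilon$ that contains $\bar x+y$, as in Minty's parametrization of a monotone set. There are at most $C\varepsilon^{-d/2}$ groups. Within a group, $|\bar x-\bar x'|^2+|y-y'|^2\le C(k+1)\varepsilon$, so a group contains at most $C(k+1)^d$ pairs. Summing over $k$ with weights $e^{1-k}$ proves the claim.

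**Step 2: Rademacher complexity of $\mathcal G$.** Fix $x_I\in I$ and $y_J\in J$. We can write $g_{IJ}=\alpha E_{IJ}P$, where $\alpha\ge0$ and $E_{IJ}(y)=\mathbf 1_J(y)e^{2\langle x_I,y\rangle/\varepsilon}/f_0(y)$. The factor $P$ is a convex combination of the functions $e^{2\langle x-x_I,y-y_J\rangle/\varepsilon}$, $x\in I$.

On $J$ we have $P\ge e^{-2d}$. In the variable $(y-y_J)/\sqrt\varepsilon\in[-1,1]^d$, the Taylor coefficient of $P$ with multi-index $\beta$ is at most $2^{|\beta|}/\beta!$ in absolute value.

Let $X_1,\dots,X_p$ be the sample and let $\varsigma_l$ be independent random signs. Expanding $P$ and applying Minkowski's inequality gives random variables $Y_{IJ}$, not depending on $g$, with $\mathbb EY_{IJ}^2\le e^{8d}$ and
$$\Big|\sum_l\varsigma_lg_{IJ}(X_l)\Big|\le Y_{IJ}\Big(\sum_lg_{IJ}(X_l)^2\Big)^{1/2}.$$
Now $g_{IJ}^2\le m_{IJ}g_{IJ}$ and $\sum_{I,J}g_{IJ}=g\le e$. By the Cauchy–Schwarz inequality and Step 1,
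$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_l\varsigma_lg(X_l)\Big|\le\sqrt{ep}\,\Big(\sum_{I,J}m_{IJ}\,\mathbb EY_{IJ}^2\Big)^{1/2}\le C\varepsilon^{-d/4}\sqrt p.$$

**Step 3: conclusion.** The logarithm is Lipschitz on $[e^{-1},e]$. By symmetrization and contraction, $\sup_{g\in\mathcal G}|\langle\varepsilon\log g,\hat q-q\rangle|$ has expectation at most $C\varepsilon^{1-d/4}p^{-1/2}$. Changing one observation changes this supremum by at most $2\varepsilon/p$. Taking the maximum over the net therefore adds at most $C\varepsilon\sqrt{\log|\mathcal N|/p}\le C\varepsilon^{1-d/4}p^{-1/2}$ to the expectation. ∎

## B Barycenters of separated components – Proof of Lemma 4.6

Here $\zeta$ denotes any quantity bounded in absolute value by $\exp(CL-c\ell^2/\varepsilon)$. Note that $M\le C\ell^{-d}\le e^{CL}$.

Let $r_j=r^\varepsilon(\mathbb P_j)$. For $q$ in the support of $\mathbb P_j$, write $\phi_{j,q}=\phi_{r_j,q}=\psi_{j,q}^c$. Choose the additive constants so that $\phi_{j,q}(o_j)=\beta_j$ does not depend on $q$, and
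$$r_j=N^{-1}\exp\Big(-\frac1\varepsilon\int\phi_{j,q}\,d\mathbb P_j(q)\Big).$$
The gradient of $\phi_{j,q}-|\cdot-o_j|^2$ has norm at most $2\ell$. Hence $\phi_{j,q}\ge\beta_j-\ell^2$ everywhere, and $\phi_{j,q}\le\beta_j+3\ell^2$ on the $j$th ball. That ball contains at least $e^{-CL}N$ grid points. Since $r_j$ has mass one, we get $-4\ell^2\le\beta_j\le\ell^2$ for large $C_1$. Consequently,
$$(|x-o_j|-\ell)^2-5\ell^2\le\phi_{j,q}(x)\le(|x-o_j|+\ell)^2.\tag{B.1}$$

For each value of $(q^{(1)},\dots,q^{(M)})$, let $\psi$ equal $\psi_{j,q^{(j)}}$ on the support of $q^{(j)}$. Then
$$e^{-\psi^c/\varepsilon}=\sum_je^{-\phi_{j,q^{(j)}}/\varepsilon}.$$
Let $O_j=\{x\in\Omega:|x-o_j|\le4\ell\}$. On $O_j$, (B.1) shows that the $j$th potential is at most $25\ell^2$, and that all the others are at least $31\ell^2$. Thus $\psi^c=\phi_{j,q^{(j)}}+\varepsilon\zeta$ on $O_j$. On the same set, $G_\psi(x,\cdot)$ is within $\zeta$ of $G_{\psi_{j,q^{(j)}}}(x,\cdot)$ in $\ell_1$ norm.

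Outside $O_j$, the $j$th potential is at least $4\ell^2$. Hence $r_j(\Omega\setminus O_j)=\zeta$, and $\psi^c\ge4\ell^2-\varepsilon\log M$ outside $\bigcup_jO_j$.

It follows that $N^{-1}e^{-\mathbb E\psi^c/\varepsilon}$ is within $\zeta$ of $\sum_jr_j$ in $\ell_1$ norm. Its normalization $r'$ is within $\zeta$ of $\frac1M\sum_jr_j$, and $r'G_\psi$ is within $\zeta$ of $\frac1M\sum_jq^{(j)}$. Lemma 2.2(iii) gives $\|r^\varepsilon(\mathbb P)-r'\|_1=\zeta$, which proves the lemma for large $C_1$. ∎
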